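# THE MODE OF A DENSITY ESTIMATOR FOR SUMS OF TWO SQUARES: A FOURTH ROOT RATE AND A STUDENT LIMIT ACROSS BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

The density of a sum of two squared observations can be estimated by a local U-statistic. Its error is typically of order $\sqrt{\log n/n}$, has a variance that depends on the bandwidth, and has no functional limit. We ask where this estimator peaks. We assume a smooth kernel, a quadratic interior maximum, and a bounded density of the absolute observations that is positive and Hölder at zero and at the square root of the mode.

For every bandwidth $b$ with $nb\to\infty$ and $nb^4\to0$, the maximizer converges to the mode at the rate $n^{-1/4}$, without a logarithmic factor. The limit law depends on neither bandwidth nor kernel. It is the mean spectral measure of a random tridiagonal matrix.

Maximizers computed from one sample with bandwidths of different polynomial orders behave like independent draws from this random spectral measure. Their mean, centered at the mode and divided by their standard deviation, is therefore an asymptotic pivot. As the number of bandwidths grows, its limit law tends to Student's law with two degrees of freedom.

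*AMS 2020 subject classifications:* Primary 62G07; secondary 62G20, 60G70.

*Keywords and phrases:* local U-statistic, mode estimation, multiplicative chaos, Jacobi matrix, self-normalization.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Write $h$, $g$ and $p=g*g$ for the densities of $|X_1|$, $X_1^2$ and $X_1^2+X_2^2$, so that $g(y)=h(\sqrt y)/(2\sqrt y)$ for $y>0$. The estimator of Frees (1994) for $p$ is

$$\hat p_b(z)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}k_b(z-X_i^2-X_j^2),\qquad k_b(x)=k(x/b)/b .$$

Estimators of this type are often $\sqrt n$-consistent; see Giné and Mason (2007). Schick and Wefelmeyer (2009) found that this one usually is not. Suppose $h$ has bounded variation, $h(0+)>0$, $nb\to\infty$ and $\log(1/b)/\log n\to\gamma>0$. Then $\sqrt{n/\log n}\,(\hat p_b(z)-E\hat p_b(z))$ is asymptotically normal with variance $\gamma h^2(0+)g(z-)$. The errors at different arguments are asymptotically independent, which rules out a functional central limit theorem.

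Since Parzen (1962), one of the first uses of a density estimator has been to locate the mode. Let $\theta$ and $\hat\theta_b$ maximize $p$ and $\hat p_b$ on a compact interval in $(0,\infty)$. How does $\hat\theta_b$ behave, and how does it move when the bandwidth is changed? We know of no earlier work on these questions. At a quadratic maximum, the pointwise result suggests an error of order $(\log n/n)^{1/4}$ whose spread increases with $\gamma$. Both suggestions turn out to be wrong.

To describe what happens instead, let $N_1,N_2,\dots$ be standard normal, let $\Gamma_j$ be gamma distributed with shape $j$ and scale 1, and let all these variables be independent. Set

$$J=\begin{pmatrix}N_1&\sqrt{\Gamma_1}&&\\ \sqrt{\Gamma_1}&N_2&\sqrt{\Gamma_2}&\\ &\sqrt{\Gamma_2}&N_3&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$

The spectral measure $\mu$ of $J$ is the random probability measure with moments $(J^l)_{11}$, $l\ge0$. It is almost surely unique by Carleman's criterion. Its mean is $N_1$ and its variance is $\Gamma_1$. Given $J$, let $V_1,V_2,\dots$ be independent with law $\mu$.

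Assume that $k$ is a smooth density with compact support, that $h$ is bounded and is positive and Hölder at $0+$ and at $\sqrt\theta$, and that $\theta$ is a unique interior maximizer with $p''(\theta)=-c<0$. Put

$$\sigma^2=h^2(0+)g(\theta),\qquad \delta=\Big(\frac{\sigma^2}{2c^2n}\Big)^{1/4}. \tag{1.1}$$

Theorem 1 says that $(\hat\theta_b-\theta)/\delta$ converges in distribution to $V_1$ whenever $nb\to\infty$ and $nb^4\to0$. This range contains the smallest and the largest bandwidth recommended by Schick and Wefelmeyer (2009), namely $\sqrt{\log n}/n$ and $(n\log n)^{-1/4}$. The limit has variance 2 and fourth moment 11, so it is not normal.

Although its limit law is free of the bandwidth, the maximizer itself is sensitive to it. Theorem 2 shows that for $m$ bandwidths with distinct exponents $\gamma$, the standardized maximizers converge jointly to $(V_1,\dots,V_m)$. Any two of these limits have correlation $1/2$, however close the exponents are.

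This can be used for inference. By Theorem 3, averaging the $m$ maximizers lowers the variance of the limit from 2 to $1+1/m$. Dividing the error of the average by the standard deviation of the maximizers removes all unknown quantities from the limit. If we then let $m\to\infty$, we arrive at $N_1/\sqrt{\Gamma_1}$, which has Student's law with two degrees of freedom. Confidence intervals for the mode thus need no estimates of $p''(\theta)$, $g(\theta)$ or $h(0+)$, and no resampling. We prove no error bounds for these approximations. Proposition 4 adds a local minimax lower bound of order $n^{-1/4}$.

**Example.** Let $f$ be normal with mean $a$ and variance 1, where $|a|>1$. Then $p(z)=\frac12e^{-a^2-z/2}I_0(a\sqrt{2z})$ is a noncentral chi-square density. The product formula for the Bessel function $I_0$ gives $(\log p)''<0$, and $(\log p)'(0+)=(a^2-1)/2>0$. Hence $p$ has a unique positive mode $\theta$, and $p''(\theta)<0$. Our results apply to every compact interval in $(0,\infty)$ with $\theta$ in its interior.

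For a directly observed density with two derivatives, the minimax rate for the mode is $n^{-1/5}$ (Has'minskii, 1979), and kernel methods need a bandwidth of the right order to reach it. See Arias-Castro, Qiao and Zheng (2022) for adaptation, and Doss and Wellner (2019) for pivotal intervals under log-concavity. Chernoff (1964) met the maximizer of Brownian motion minus a parabola in estimating a mode. In our problem a Gaussian field with logarithmic covariance takes the place of Brownian motion.

Extremes of such fields are located according to critical multiplicative chaos; see Biskup and Louidor (2016) and Madaule, Rhodes and Vargas (2016). We use two known convergence theorems, stated as (C1) and (C2) below. For the Gaussian problem with a parabola, Fyodorov, Le Doussal and Rosso (2010) predicted by the replica method the cumulants 2 and $-1$ of the maximizer and the normality of the barycenter of the chaos. Matrices like $J$ were studied by Breuer, Forrester and Smilansky (2007). Chhaibi and Najnudel (2019) identified chaos on the circle as a spectral measure and expected a counterpart on the line. We prove the case that we need.

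The nearest relative of Theorem 2 known to us is the decorrelation of the maxima of branching Brownian motion at distant times, due to Arguin, Bovier and Kistler (2013). Our argument is different. It uses integration by parts in the manner of Ghirlanda and Guerra (1998) and Arguin and Zindy (2014). We pass from the U-statistic to the Gaussian field by Lindeberg's method for smoothed maxima, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

Section 2 gives the precise statements, and Section 3 proves them.

## 2. Results.

Fix a compact interval $I\subset(0,\infty)$, and let $\hat\theta_b$ be the smallest maximizer of $\hat p_b$ on $I$. We use four conditions.

**(P)** *The density $p$ has a unique maximizer $\theta$ on $I$. It is an interior point, and $p(\theta+y)=p(\theta)-cy^2/2+o(y^2)$ as $y\to0$ for some $c>0$.*

**(H)** *The density $h$ is bounded, and $h(0+)$ and $g(\theta)$ are positive. For some $0<\alpha\le1$ we have $h(\sqrt y)-h(0+)=O(y^\alpha)$ as $y\downarrow0$ and $g(\theta+y)-g(\theta)=O(|y|^\alpha)$ as $y\to0$.*

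**(K)** *The kernel $k$ is an infinitely differentiable density that vanishes outside $[-1,1]$.*

**(B)** *We have $nb\to\infty$ and $nb^4\to0$.*

With $\sigma$ and $\delta$ from (1.1), set $\varepsilon=b/\delta$ and $L=\log(1/\varepsilon)$. Under (B), $\varepsilon\to0$. For bandwidths $b_i$ we write $\varepsilon_i$ and $L_i$. Decompose

$$\sqrt{2n}\,\big(\hat p_b(\theta+\delta t)-p(\theta)\big)/\sigma=W_b(t)+d_b(t),$$

where $d_b(t)$ is the expectation of the left-hand side. Put $\rho=n^{-1/10}$ and $T=\rho/\delta$.

**LEMMA 1.** *Let (P), (H), (K) and (B) hold. Then $P(|\hat\theta_b-\theta|\le\rho)\to1$. Moreover, $d_b(t)\to-t^2/2$ uniformly on compact sets, and $d_b(t)\le1-t^2/4$ on $[-T,T]$ for large $n$.*

For $K>0$, let $G$ be the centered stationary generalized Gaussian field on the line with covariance

$$2\log_+\frac K{|u|}=2\Big(1-\frac{|u|}K\Big)_++2\int_0^K\frac{(v-|u|)_+}{v^2}\,dv \tag{2.1}$$

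at lag $u$, and let $G_\varepsilon=G*k_\varepsilon$. On $(-K/2,K/2)$, increasing $K$ amounts to adding an independent normal constant. For statements that concern a fixed compact interval and are unaffected by additive constants, we may therefore switch between $K=n$ and a large fixed $K$.

We compare $W_b$ with $G_\varepsilon$ through exponential integrals. For bandwidths $b_1,\dots,b_m$ and $\tau=(t,i,s)$ in $\mathcal T=[-T,T]\times\{1,\dots,m\}\times\{-1,0,1\}$, set

$$\mathbf W(\tau)=W_{b_i}(t)+s\varepsilon_iW_{b_i}'(t),\qquad \mathbf G(\tau)=G_{\varepsilon_i}(t)+s\varepsilon_iG_{\varepsilon_i}'(t).$$

**PROPOSITION 1.** *Let (P), (H) and (K) hold, let each $b_i$ satisfy (B), and take $K=n$. For $l=1,\dots,d$, let*

$$\Lambda_l(x)=\frac1{\beta_l}\log\int e^{\beta_lx(\tau)}\,\omega_l(d\tau),$$

*where $\beta_l>0$ is fixed and $\omega_l$ is a nonzero finite measure on $\mathcal T$ that may depend on $n$. Let $\Phi=H(\Lambda_2-\Lambda_1,\dots,\Lambda_d-\Lambda_1)$, where $H$ and its derivatives up to order three are bounded and continuous. Then $E\Phi(\mathbf W)-E\Phi(\mathbf G)\to0$.*

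We quote two results. In both, $K$ is fixed, $k$ satisfies (K), $\varepsilon\to0$, and measures live on $D=(-K/2,K/2)$ with the vague topology.

**(C1)** *The measures $L^{1/2}\varepsilon e^{G_\varepsilon(t)}dt$ converge in probability to a random measure $M$. Almost surely, $M$ has no atoms and charges every open interval.*

This is critical chaos. See Duplantier, Rhodes, Sheffield and Vargas (2014a, b), and for convolution approximations Junnila, Saksman and Webb (2019, Section 5) and Powell (2021). For $\beta>1$ put

$$\nu_{\beta,\varepsilon}(dt)=\varepsilon^{-1}\exp\big\{\beta\big(G_\varepsilon(t)-2L+\tfrac32\log L\big)\big\}\,dt .$$

**(C2)** *There is a constant $c_\beta>0$, depending also on $k$ and $K$, such that*

$$E\big[Ue^{-\nu_{\beta,\varepsilon}(\phi)}\big]\to E\big[Ue^{-c_\beta M(\phi^{1/\beta})}\big]$$

*for all bounded random variables $U$ and all continuous $\phi\ge0$ with compact support in $D$.*

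This is Theorem A of Bertacco and Hairer (2025), applied to $G/\sqrt2$ with parameter $\sqrt2\beta$. They take $U$ to be a function of $G$, and the general case follows by conditioning on $G$. Given $M$, the limit is a stable random measure of index $1/\beta$. Normalized on a compact interval, its atoms have Poisson–Dirichlet weights, whose squares have expected sum $1-1/\beta$ (Pitman and Yor, 1997).

Let $\mu_R$ be the probability measure proportional to $\mathbf 1[|t|\le R]e^{-t^2/2}M(dt)$, where $K>2R$.

**PROPOSITION 2.** *Let (K) hold.*

*(i) Let $K\to\infty$ and $\varepsilon\to0$, and fix $a,\beta>0$. Let $\pi$ be the probability measure on the line with density proportional to $\exp(\beta G_\varepsilon(t)-at^2/2)$. Then every moment of $E\pi$ stays bounded.*

*(ii) For each $m$, $E\mu_R^{\otimes m}$ converges weakly to $E\mu^{\otimes m}$ as $R\to\infty$. Almost surely, $\mu$ has no atoms.*

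The next two statements compare different bandwidths. The first says that their peaks occur at different places.

**LEMMA 2.** *Let (K) hold. Fix $K$, $\beta>1$ and a compact interval $A\subset D$. Let $\varepsilon_1,\varepsilon_2\to0$ with $\limsup L_1/L_2<1$. Let $\pi_i$ be the probability measure on $A$ with density proportional to $\exp(\beta G_{\varepsilon_i})$. Then*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}E\,(\pi_1\otimes\pi_2)\{|s-t|\le\eta\}=0 .$$

**PROPOSITION 3.** *Let (K) hold, and fix $K$ and $\beta>1$. Let $\varepsilon_1,\dots,\varepsilon_m\to0$ with $\limsup L_i/L_{i+1}<1$ for $i<m$. Then, for continuous $\phi_i\ge0$ with compact support in $D$,*

$$E\exp\Big(-\sum_i\nu_{\beta,\varepsilon_i}(\phi_i)\Big)\to E\exp\Big(-c_\beta\sum_iM(\phi_i^{1/\beta})\Big).$$

We now come to the main results.

**THEOREM 1.** *Let (P), (H), (K) and (B) hold. Then $(\hat\theta_b-\theta)/\delta$ converges in distribution to $V_1$.*

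**THEOREM 2.** *Let (P), (H) and (K) hold. Suppose that $b_1,\dots,b_m$ satisfy (B), and that $\log(1/b_i)/\log n\to\gamma_i$ with $1/4\le\gamma_1<\dots<\gamma_m\le1$. Then $(\hat\theta_{b_1}-\theta,\dots,\hat\theta_{b_m}-\theta)/\delta$ converges in distribution to $(V_1,\dots,V_m)$.*

Set

$$\bar\theta_m=\frac1m\sum_{i=1}^m\hat\theta_{b_i},\qquad s_m^2=\frac1m\sum_{i=1}^m(\hat\theta_{b_i}-\bar\theta_m)^2,$$

and define $\bar V_m$ and $S_m^2$ in the same way from $V_1,\dots,V_m$.

**THEOREM 3.** *Let the assumptions of Theorem 2 hold with $m\ge2$.*

*(i) The variable $(\bar\theta_m-\theta)/\delta$ converges in distribution to $\bar V_m$, which has mean 0 and variance $1+1/m$.*

*(ii) The variable $(\bar\theta_m-\theta)/s_m$ converges in distribution to $\bar V_m/S_m$, whose law depends on $m$ only.*

*(iii) As $m\to\infty$, the law of $\bar V_m$ tends to the standard normal law, and that of $\bar V_m/S_m$ to Student's law with two degrees of freedom. If bandwidths as in Theorem 2 are chosen for each $m$, then for $x>0$,*

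$$\lim_{m\to\infty}\limsup_{n\to\infty}\Big|P\big(|\bar\theta_m-\theta|\le xs_m\big)-\frac x{\sqrt{2+x^2}}\Big|=0 .$$

Our last result shows that no estimator beats the rate $n^{-1/4}$ uniformly over small perturbations of $p''$. It does not exclude faster rates when higher derivatives of $p$ are controlled. We write $\|\cdot\|$ for the sup-norm.

**PROPOSITION 4.** *Let (P) and (H) hold. Near $\theta$, let $g$ be Hölder and $p$ twice continuously differentiable. Let $\eta>0$. Then there are $c'>0$ and densities $g_n$ that satisfy (P) and (H) for large $n$, with modes $\theta_n$ of $p_n=g_n*g_n$ and with $\|(p_n-p)''\|\le\eta$, such that all estimators $\tilde\theta$ satisfy*

$$\liminf_{n\to\infty}\max\Big\{P_g\big(|\tilde\theta-\theta|\ge c'n^{-1/4}\big),\,P_{g_n}\big(|\tilde\theta-\theta_n|\ge c'n^{-1/4}\big)\Big\}\ge\frac13 .$$

## 3. Proofs.

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. We often use that a smooth function $\phi$ on a compact interval $A$ satisfies

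$$\max_A|\phi|\le\frac1{|A|}\int_A|\phi|+\int_A|\phi'| . \tag{3.1}$$

**PROOF OF LEMMA 1.** Let $Y_j=X_j^2$ and $z=\theta+\delta t\in I$. Let $\kappa=k+sk'$ with $s\in\{-1,0,1\}$. Put

$$\psi(y)=g*\kappa_b(z-y),\qquad e_j(x)=\sum_{l<j}\big(\kappa_b(x-Y_l)-g*\kappa_b(x)\big).$$

The Hoeffding decomposition for the kernel $\kappa$ gives $W_b(t)+s\varepsilon W_b'(t)=\sum_j(\xi_j+\zeta_j)$, with martingale differences

$$\xi_j=\frac{2\sqrt2}{\sigma\sqrt n}\big(\psi(Y_j)-E\psi(Y_j)\big),\qquad \zeta_j=\frac{2\sqrt2}{\sigma\sqrt n\,(n-1)}\big(e_j(z-Y_j)-e_j*g(z)\big).$$

Let $\bar g(x)=P(|Y_1-x|\le b)/b$. Since $g(y)\le Cy^{-1/2}$, we have $g\in L_{3/2}$, $\|\bar g\|_1+\|\bar g\|_{3/2}\le C$ and $\bar g(x)\le C(|x|+b)^{-1/2}$. Hence, uniformly in $z\in I$,

$$|\psi(y)|\le C(|z-y|+b)^{-1/2},\quad E\psi^2(Y_1)\le C\log n,\quad E|\psi(Y_1)|^q\le Cb^{1-q/2}\ \ (q=3,4). \tag{3.2}$$

Rosenthal's inequality and $nb\ge1$ yield

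$$E|e_j(x)|^q\le C(n/b)^{q/2}\big(\bar g(x)^{q/2}+\bar g(x)\big),\qquad 2\le q\le6 . \tag{3.3}$$

By (3.2), $E(\sum\xi_j)^4\le C\log^2n$. By Burkholder's inequality and (3.3),

$$E\Big(\sum\zeta_j\Big)^4\le Cn\sum E\zeta_j^4\le C(nb)^{-2}\log n .$$

So $\hat p_b-E\hat p_b$ and $b(\hat p_b-E\hat p_b)'$ have fourth moments at most $Cn^{-2}\log^2n$ on $I$. Applying (3.1) to $(\hat p_b-E\hat p_b)^4$, we get

$$E\max_I(\hat p_b-E\hat p_b)^4\le Cb^{-1}n^{-2}\log^2n=o(\rho^8).$$

In the representation

$$p(z)=\int_0^1\frac{h(\sqrt{zu})\,h(\sqrt{z(1-u)})}{4\sqrt{u(1-u)}}\,du,$$

the numerator is bounded and is continuous in measure as a function of $z>0$. Thus $p$ is continuous on $(0,\infty)$. By (P), $p(z)\le p(\theta)-(z-\theta)^2/C$ on a neighborhood of $I$. Since $b=o(\rho)$, it follows that $E\hat p_b(\theta)-E\hat p_b(z)\ge\rho^2/C$ for $z\in I$ with $|z-\theta|>\rho$. This proves the first claim. The others follow because, by (P),

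$$d_b(t)=-\tfrac12(1+o(1))\int(t-\varepsilon u)^2k(u)\,du$$

uniformly in $|t|\le T$. $\square$

**PROOF OF PROPOSITION 1.** We keep the notation above and regard $\xi_j$ and $\zeta_j$ as functions of $\tau$. Let $b$ be the smallest of the bandwidths.

*The linear part.* For $z<z'$ within $2\rho$ of $\theta$, consider

$$\Psi(z,z')=4\int g(z-y)g(z'-y)g(y)\,dy=\int_0^z\frac{h(\sqrt{z-y})\,h(\sqrt{z'-y})\,g(y)}{\sqrt{(z-y)(z'-y)}}\,dy .$$

Fix a small $a>0$. The integral over $y\le\theta-a$ tends, uniformly in $z$ and $z'$, to its value at $z=z'=\theta$. Indeed, $g(z-y)$ and $g(z'-y)$ are bounded there and converge in measure. For $y>\theta-a$, the numerator is $\sigma^2+O(\rho^\alpha+(z-y)^\alpha)$ by (H). This part of the integral therefore equals

$$\sigma^2\log\frac{4a}{z'-z}+O\Big(a^\alpha+\rho^\alpha\log\frac1{z'-z}\Big)+o(1).$$

Letting $a$ tend to zero slowly, we find constants $c_n$ such that, uniformly,

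$$\Psi(z,z')=\sigma^2\big(1+O(\rho^\alpha)\big)\log\frac1{|z-z'|}+c_n+o(1).$$

Now convolve in each argument with the relevant rescaled kernel. Each $\kappa$ integrates to one, $\rho^\alpha\log n\to0$, and $E\psi(Y_1)\to p(\theta)$ uniformly. So there are constants $c_n'$ with

$$nE[\xi_1(\tau)\xi_1(\tau')]=E[\mathbf G(\tau)\mathbf G(\tau')]+c_n'+o(1) \tag{3.4}$$

uniformly on $\mathcal T^2$.

*The degenerate part.* Let $x_0=\min I/2$. Let $B_j$ be the sum of $\|e_j\|_2+\|e_j\|_3+\|e_j\mathbf 1_{(x_0,\infty)}\|_6$ over the $3m$ choices of kernel and bandwidth. By (3.3), $EB_j^2\le Cn/b$. Write $E_j$ for integration over $Y_j$.

Split $\int e_j^2(x)g(z-x)\,dx$ at $x_0$. To the left, $g(z-x)$ is bounded. To the right, use Hölder's inequality and $g\in L_{3/2}$. This gives $E_j\zeta_j^2(\tau)\le Cn^{-3}B_j^2$. By (3.2), $(\psi-E\psi(Y_1))g$ is bounded in $L_{3/2}$, so Hölder's inequality also gives $|E_j\zeta_j(\tau)\xi_j(\tau')|\le Cn^{-2}B_j$. Therefore

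$$\sum_jE\sup_{\tau,\tau'}\Big(E_j\zeta_j^2(\tau)+|E_j\zeta_j(\tau)\xi_j(\tau')|\Big)\le C(nb)^{-1/2}. \tag{3.5}$$

The inequality $\|e_j\|^2\le2\|e_j\|_2\|e_j'\|_2$ and Doob's inequality yield $E\max_j\|e_j\|^2\le Cn/b^2=o(n^3)$. Let $\Delta_j=\xi_j+\zeta_j$ if $\|e_j\|\le n^{3/2}$ for all $3m$ choices, and $\Delta_j=\xi_j$ otherwise. This event depends only on $Y_1,\dots,Y_{j-1}$. Thus $E_j\Delta_j=0$, $\|\Delta_j\|\le C$ and $P(\sum\Delta_j=\mathbf W)\to1$. From (3.2) and (3.5),

$$\sum_jE\sup_\tau E_j|\Delta_j(\tau)|^3\le C(nb)^{-1/2}. \tag{3.6}$$

*Replacement.* Let $\pi_{l,x}$ be the probability measure proportional to $e^{\beta_lx}\omega_l$. The derivatives of $\Lambda_l$ at $x$ in a direction $v$ are multiples of the cumulants of $v$ under $\pi_{l,x}$. Hence the second derivative of $\Phi$ is $\iint v(\tau)v(\tau')\,dQ_x$ for a signed measure $Q_x$ of total variation at most $C$. Its total mass is zero, because $\Phi$ ignores additive constants. The third derivative is at most $C\sum_l\int|v|^3d\pi_{l,x}$ in absolute value. Also $\pi_{l,x+v}\le e^{2\beta_l\|v\|}\pi_{l,x}$.

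Take copies $\mathbf G_1,\dots,\mathbf G_n$ of $\mathbf G$, independent of each other and of the sample. With $x_j=\sum_{l<j}\Delta_l+n^{-1/2}\sum_{l>j}\mathbf G_l$ we have

$$E\Phi\Big(\sum\Delta_j\Big)-E\Phi(\mathbf G)=\sum_jE\big[\Phi(x_j+\Delta_j)-\Phi(x_j+n^{-1/2}\mathbf G_j)\big].$$

Expand around $x_j$, which is independent of $(Y_j,\mathbf G_j)$. The first order terms have mean zero. The second order terms sum to $o(1)$ by (3.4) and (3.5), since $Q_{x_j}$ integrates $c_n'$ to zero. By (3.6), the remainders sum to at most

$$C(nb)^{-1/2}+Cn^{-1/2}E\|\mathbf G\|^3 .$$

The variance of $\mathbf G$ is $O(\log n)$, and that of its derivative in $t$ is $O(n^2)$. So (3.1), applied to $e^{\pm\mathbf G}$, gives $Ee^{\|\mathbf G\|}\le n^C$. Hence $E\|\mathbf G\|^3=O(\log^3n)$. $\square$

In the next two proofs, $\langle\cdot\rangle$ denotes the average over independent draws from a random probability measure. Gaussian integration by parts is permitted because the reciprocals of the normalizing integrals have moments of all orders, by Jensen's inequality.

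**PROOF OF PROPOSITION 2.** Let $F$ be a polynomial in $t_0,\dots,t_r$. For $1\le j\le r+1$, let $F^{(j)}$ be $F$ with $t_0$ and $t_j$ interchanged, and define the polynomial

$$D_jF=(F-F^{(j)})/(t_0-t_j).$$

Let $C_\varepsilon$ be the covariance function of $G_\varepsilon$, and set $w(u)=-uC_\varepsilon'(u)/2$. For $|u|\ge4\varepsilon$, $w(u)$ is an average of $\mathbf 1[|u-v|<K]\,u/(u-v)$ over $|v|\le2\varepsilon$. For $|u|\le4\varepsilon$, it is a fixed continuous function of $u/\varepsilon$. So $w$ is uniformly bounded, and it tends to 1 uniformly on compact sets that avoid zero.

Draw $t_0,\dots,t_{r+1}$ from $\pi$. Integration by parts in $t_0$, followed by Gaussian integration by parts, gives

$$\begin{aligned}E\langle at_0F-\partial_0F\rangle&=\beta E\langle G_\varepsilon'(t_0)F\rangle\\&=\beta^2E\Big\langle F\Big(\sum_{j=1}^rC_\varepsilon'(t_0-t_j)-(r+1)C_\varepsilon'(t_0-t_{r+1})\Big)\Big\rangle .\end{aligned}$$

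As $C_\varepsilon'$ is odd, $\langle FC_\varepsilon'(t_0-t_j)\rangle=-\langle w_jD_jF\rangle$ with $w_j=w(t_0-t_j)$. Thus

$$aE\langle t_0F\rangle=E\Big\langle\partial_0F+\beta^2(r+1)w_{r+1}D_{r+1}F-\beta^2\sum_{j=1}^rw_jD_jF\Big\rangle . \tag{3.7}$$

The choice $r=0$, $F=t_0^{2l-1}$ gives $E\langle t_0^{2l}\rangle\le C_lE\langle t_0^{2l-2}\rangle$. This proves (i).

Now let $a=\beta=1$. By (C1), $\pi$ conditioned on $[-R,R]$ converges in distribution to $\mu_R$, which has no atoms. Together with (i), this shows

$$\lim_{\eta\downarrow0}\limsup E\langle\mathbf 1[|t_0-t_1|\le\eta]\rangle=0 . \tag{3.8}$$

So replacing each $w_j$ by 1 in (3.7) causes an error $o(1)$. Up to this error, (3.7) becomes the case $(u,v)=(0,1)$ of

$$E\langle t_0F\rangle=E\Big\langle v\,\partial_0F+(r+1+u)D_{r+1}F-\sum_{j=1}^rD_jF\Big\rangle . \tag{3.9}$$

We claim that draws from $\mu$ satisfy (3.9) with $(u,v)=(0,1)$. Consider $J$ with the shape of $\Gamma_j$ changed to $u+vj$. The moments of the spectral measure are polynomials in finitely many $N_j$ and $\Gamma_j$. Hence both sides of (3.9) are polynomials in $(u,v)$. It suffices to prove equality at $(u,v)=(\lambda N,-\lambda)$ for all $\lambda>1$ and all large integers $N$.

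At these points the polynomials are the corresponding expectations for the $N\times N$ matrix with shapes $\lambda(N-j)$. By Dumitriu and Edelman (2002), its eigenvalues $x_1,\dots,x_N$ have density proportional to

$$\prod_{i<l}|x_i-x_l|^{2\lambda}\exp\Big(-\sum_lx_l^2/2\Big),$$

and its spectral weights are independent of them and Dirichlet$(\lambda,\dots,\lambda)$. The indices of the eigenvalues drawn thus follow a Pólya urn that is independent of the eigenvalues. Given the eigenvalues and $t_0,\dots,t_r$, the draw $t_{r+1}$ has law

$$\frac1{\lambda N+r+1}\Big(\lambda\sum_l\delta_{x_l}+\sum_{j=0}^r\delta_{t_j}\Big).$$

With the convention $1/0=0$, exchangeability gives

$$\langle D_jF\rangle=\Big\langle\frac{2F}{t_0-t_j}+\mathbf 1[t_j=t_0](\partial_0F-\partial_jF)\Big\rangle .$$

By the last two displays, the right-hand side of (3.9) equals

$$E\Big\langle\sum_{j=0}^r\mathbf 1[t_j=t_0]\,\partial_jF+\sum_l\frac{2\lambda F}{t_0-x_l}\Big\rangle .$$

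Condition on the indices and integrate by parts in the eigenvalue $t_0$. The result is $E\langle t_0F\rangle$, which proves the claim.

After relabeling, every nonconstant monomial has the form $t_0F$, and the right-hand side of (3.9) has lower degree. By induction on the degree, all moments of $E\pi^{\otimes m}$ converge to those of $E\mu^{\otimes m}$. Expanding $(J^{2l})_{11}$ into at most $3^{2l}$ products and using Hölder's inequality gives $E(J^{2l})_{11}\le(Cl)^l$. So $E\mu^{\otimes m}$ has exponential moments, and $E\pi^{\otimes m}$ converges to it weakly.

By (i), conditioning $\pi$ on $[-R,R]$ changes $E\pi^{\otimes m}$ by at most $C/R^2$ in total variation. This gives the convergence in (ii). By (3.8), $E\mu^{\otimes2}$ does not charge the diagonal, so $\mu$ has no atoms. $\square$

**PROOF OF LEMMA 2.** Write $G_i=G_{\varepsilon_i}$, $\Delta=G_2-G_1$ and $r=L_2-L_1$. Let $\langle\cdot\rangle$ average over draws $t,t'$ from $\pi_2$. Put

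$$\ell(t,t')=\log_+\frac1{\max(|t-t'|,\varepsilon_2)},\qquad q=\frac{(\ell-L_1)_+}r\in[0,1].$$

On $A$ we have $E[G_i(s)G_j(t)]=-2\log\max(|s-t|,\varepsilon_i,\varepsilon_j)+O(1)$. Therefore

$$E[\Delta(t)G_2(t')]=2rq(t,t')+O(1),\qquad E[\Delta(t)G_1(s)]=O(1). \tag{3.10}$$

We first determine the size of $G_2$ and $\Delta$ under $\pi_2$. Since $G_i(t)$ and $G_i'(t)$ are independent, (3.1) gives $E\exp(\max_A|G_i|)\le Ce^{2L_i}$. For $1<\beta'<\beta$, (C2) gives

$$\Big\langle\exp\big\{-(\beta-\beta')\big(G_2(t)-2L_2+\tfrac32\log L_2\big)\big\}\Big\rangle=\frac{\nu_{\beta',\varepsilon_2}(A)}{\nu_{\beta,\varepsilon_2}(A)}=O_p(1).$$

The first bound controls upper tails and provides uniform integrability. The second controls the lower tail of $G_2(t)$. As $L_2=O(r)$, we conclude that

$$E\Big\langle\Big|\frac{G_2(t)}{2L_2}-1\Big|\Big\rangle\to0,\qquad E\Big\langle\Big(1-\frac{\Delta(t)}{2r}\Big)_+\Big\rangle\to0 . \tag{3.11}$$

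Gaussian integration by parts gives $E\langle G_2(t)\rangle=2\beta(L_2-E\langle\ell\rangle)+O(1)$. Hence $E\langle\ell\rangle/L_2\to1-1/\beta$. By (C2) and the remark after it,

$$\lim_{\eta\downarrow0}\limsup_nE\langle\mathbf 1[|t-t'|\le2\eta]\rangle=1-1/\beta$$

as well. Now $\ell/L_2\to0$ uniformly on $|t-t'|>2\eta$, and $1-q\le(L_2-\ell)/r$. Subtracting the two limits, we obtain

$$\lim_{\eta\downarrow0}\limsup_nE\big\langle\mathbf 1[|t-t'|\le2\eta](1-q)\big\rangle=0 . \tag{3.12}$$

Fix $0<a<1$. Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes near zero, equals 1 on $[a,1]$, and satisfies $|x\chi'(x)|\le a$. A function of $\log x$ with small slope will do. Set $u(x)=\chi(x)/x$ and $A_s=[s-\eta,s+\eta]$, and define

$$P_s=\pi_2(A_s),\qquad Q_s=\langle\mathbf 1_{A_s}(t)\,q\rangle,\qquad R_s=\langle\mathbf 1_{A_s}(t)\mathbf 1_{A_s}(t')(1-q)\rangle,$$

$$\Xi=\frac1{2r}E\int u(P_s)\,\langle\mathbf 1_{A_s}(t)\Delta(t)\rangle\,\pi_1(ds).$$

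By (3.11), $\Xi\ge E\int\chi(P_s)\,\pi_1(ds)-o(1)$.

For an upper bound, apply Gaussian integration by parts to $\Delta(t)$ and use (3.10). The derivative of the density of $\pi_1$ contributes $O(1/r)$. The derivatives of the density of $\pi_2$ and of $u(P_s)$ give the two terms in

$$\begin{aligned}\Xi&=\beta E\int\big[u(P_s)(P_s-Q_s)+u'(P_s)(P_s^2-R_s-P_sQ_s)\big]\,\pi_1(ds)+o(1)\\&=\beta E\int\big[\chi'(P_s)(P_s-Q_s)-u'(P_s)R_s\big]\,\pi_1(ds)+o(1).\end{aligned}$$

Since $0\le Q_s\le P_s$, the first term in the last bracket is at most $a$. The second is negligible by (3.12). Finally, $P_s\le a+\chi(P_s)$. So the iterated limit in the lemma is at most $(1+\beta)a$, and $a$ is arbitrary. $\square$

**PROOF OF PROPOSITION 3.** Split the integral in (2.1) dyadically. This realizes $G$ as a sum of independent continuous stationary processes $G^0,G^1,\dots$, where $G^l$ has dependence range at most $2^{1-l}K$. By (C2), along subsequences the measures $\nu_{\beta,\varepsilon_i}$ converge in distribution, jointly with $(G^l)_l$, to measures $\nu_i$ with

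$$E\big[e^{-\nu_i(\phi)}\mid(G^l)_l\big]=e^{-c_\beta M(\phi^{1/\beta})}. \tag{3.13}$$

In particular, they have no fixed atoms. By Lemma 2, $\nu_i\otimes\nu_{i'}$ almost surely gives no mass to the diagonal if $i\ne i'$.

Let $A\subset D$ be a compact interval containing the supports of the $\phi_i$. Let $A_1,\dots,A_N$ be open subintervals of length at most $\eta$ with disjoint closures. Choose $l_0$ so that $2^{-l_0}K$ is less than the distances between them, and put $G^{\le}=\sum_{l\le l_0}G^l$.

For each $j$, collect the restrictions to $A_j$ of the processes $G^l$, $l>l_0$, and of the measures $\exp(-\beta G^{\le}*k_{\varepsilon_i})\nu_{\beta,\varepsilon_i}$, $i\le m$. For large $n$ these $N$ collections and $G^{\le}$ are independent. This persists in the limit, where the measures become $\exp(-\beta G^{\le})\nu_i$.

Let $\mathcal H$ be generated by $G^{\le}$ and the restricted processes. Then the restrictions of $(\nu_1,\dots,\nu_m)$ to the different $A_j$ are conditionally independent given $\mathcal H$. By (C1), the restriction of $M$ to each $A_j$ is $\mathcal H$-measurable. So for $U_{ij}=\exp(-\nu_i(\phi_i\mathbf 1_{A_j}))$, relation (3.13) gives

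$$u_{ij}:=E[U_{ij}\mid\mathcal H]=\exp\big(-c_\beta M(\phi_i^{1/\beta}\mathbf 1_{A_j})\big).$$

For $x_i\in[0,1]$ we have $0\le\prod(1-x_i)-1+\sum x_i\le\sum_{i<i'}x_ix_{i'}$. Using this for each $j$, we get

$$\Big|E\Big[\prod_{i,j}U_{ij}\Bigm|\mathcal H\Big]-\prod_{i,j}u_{ij}\Big|\le E[S\mid\mathcal H]+\sum_j\sum_{i<i'}(1-u_{ij})(1-u_{i'j}), \tag{3.14}$$

where $S=\sum_j\sum_{i<i'}(1-U_{ij})(1-U_{i'j})$.

Let $\eta\to0$. For each $\eta$, take the gaps between the intervals so small that the mass of $A\setminus\bigcup A_j$ under $M+\sum\nu_i$ tends to zero in probability. Let $B=\{(s,t)\in A^2:|s-t|\le\eta\}$. The last term in (3.14) is at most $C(M\otimes M)(B)$, which tends to zero. Similarly, $S\le C\sum_{i<i'}(\nu_i\otimes\nu_{i'})(B)\to0$.

The summands of $S$ indexed by $j$ are conditionally independent and lie in $[0,m^2]$. Hence $E[e^{-S}\mid\mathcal H]\le\exp(-E[S\mid\mathcal H]/C)$, and so $E[S\mid\mathcal H]\to0$ in probability. The left-hand side of (3.14) is at most 1, so its expectation tends to zero. Every subsequential limit therefore has the asserted Laplace functional. $\square$

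**PROOF OF THEOREMS 1 AND 2.** Theorem 1 follows from the case $m=1$ of Theorem 2 by passing to subsequences. Under the assumptions of Theorem 2 we have $L_i/\log n\to\gamma_i-1/4$, so Proposition 3 applies.

*Maxima and integrals.* Let $S$ be a smooth function on a compact interval $A$ of length at least $\varepsilon$, with maximum $S^*=S(t^*)$. Put

$$Z_\beta=Z_\beta(S,A)=\frac1\varepsilon\int_Ae^{\beta S},\qquad Z^*=\frac1\varepsilon\int_Ae^{2S}\cosh(2\varepsilon S').$$

From $Z_4\le e^{2S^*}Z_2$, $Z_2\le Z^*$ and (3.1), we have

$$Z_4/Z^*\le e^{2S^*}\le2Z^* . \tag{3.15}$$

Let $\lambda=2Z^*e^{-2S^*}$, so that $1\le\lambda\le2(Z^*)^2/Z_4$, and let $\beta\ge2$. Then $Z_\beta\le\lambda e^{\beta S^*}$. By the Cauchy–Schwarz inequality, $(e^{S^*}-e^{S(t)})^2\le|t-t^*|Z^*/\varepsilon$. Thus $e^{S(t)}\ge(1-1/\beta)e^{S^*}$ for $|t-t^*|\le\varepsilon/(\lambda\beta^2)$, and $Z_\beta\ge e^{\beta S^*}/(4\lambda\beta^2)$. Together,

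$$\Big|\frac1\beta\log Z_\beta-S^*\Big|\le\frac1\beta\log\frac{8\beta^2(Z^*)^2}{Z_4}. \tag{3.16}$$

*A tightness bound.* Fix one of the bandwidths and set

$$\bar Z(S)=\frac1\varepsilon\int_{-T}^Te^{2S(t)-t^2/8}\cosh(2\varepsilon S'(t))\,dt .$$

We claim that for each fixed compact interval $A$,

$$\bar Z(W_b)^2/Z_4(W_b,A)=O_p(1). \tag{3.17}$$

The logarithm of this ratio has the form $4(\Lambda_2-\Lambda_1)$. By Proposition 1 we may therefore replace $W_b$ by $G_\varepsilon$ with $K=n$. We also extend the integral in $\bar Z$ to the whole line.

The covariances of the fields $G_\varepsilon(t)+s\varepsilon G_\varepsilon'(t)$ and $G_\varepsilon(t)$, indexed by $(t,s)\in\mathbb R\times\{-1,1\}$, differ by a bounded amount, because $\varepsilon C_\varepsilon'$ and $\varepsilon^2C_\varepsilon''$ are bounded. For centered Gaussian fields $x$ and $x'$, interpolation bounds $|E\log\int e^xd\omega-E\log\int e^{x'}d\omega|$ by the sup-distance of their covariances. With

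$$Z^0=\frac1\varepsilon\int e^{2G_\varepsilon(t)-t^2/8}\,dt,$$

the nonnegative variable $\log(\bar Z/Z^0)$ thus has bounded mean. By Proposition 2(i), $Z^0\le2Z_2(G_\varepsilon,[-R,R])$ with probability at least $1-C/R^2$. Finally, by (C2),

$$\frac{Z_2(G_\varepsilon,[-R,R])^2}{Z_4(G_\varepsilon,A)}=\frac{\nu_{2,\varepsilon}([-R,R])^2}{\nu_{4,\varepsilon}(A)}=O_p(1).$$

This proves (3.17).

*Reduction to a compact interval.* Apply (3.15) to $W_b$ on intervals of length one, and use Lemma 1. For $R\ge1$ this yields

$$\max_{R\le|t|\le T}e^{2(W_b+d_b)}\le Ce^{-R^2/8}\bar Z(W_b),\qquad \max_{[0,1]}e^{2(W_b+d_b)}\ge\frac{Z_4(W_b,[0,1])}{C\bar Z(W_b)},$$

with $C$ independent of $R$. By (3.17) and Lemma 1,

$$\lim_{R\to\infty}\limsup_nP(|\hat\theta_b-\theta|\ge R\delta)=0 .$$

Let $\hat t_i$ be the smallest maximizer of $W_{b_i}+d_{b_i}$ on $[-R,R]$. In view of Proposition 2(ii), it remains to show that the law of $(\hat t_1,\dots,\hat t_m)$ converges to $E\mu_R^{\otimes m}$.

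*The limit.* Fix $x_1,\dots,x_m\in(-R,R)$. Put $A_i^-=[-R,x_i]$, $A_i^+=[x_i,R]$ and $S_i(t)=W_{b_i}(t)-t^2/2$, and define

$$F_i=\max_{A_i^-}S_i-\max_{A_i^+}S_i,\qquad F_{i,\beta}=\frac1\beta\log\frac{Z_\beta(S_i,A_i^-)}{Z_\beta(S_i,A_i^+)} .$$

On these intervals the parabola changes $Z^*$ and $Z_4$ by bounded factors only. So (3.16) and (3.17) give, for each $\eta>0$,

$$\lim_{\beta\to\infty}\limsup_nP(|F_i-F_{i,\beta}|>\eta)=0 .$$

Let $M_i^\pm=\int_{A_i^\pm}e^{-t^2/2}M(dt)$. The limits in Proposition 3 have no fixed atoms. By Propositions 1 and 3, the $F_{i,\beta}$ therefore converge jointly in distribution to

$$\log\frac{M_i^-}{M_i^+}+\frac1\beta\log\frac{\Sigma_i^-}{\Sigma_i^+},\qquad i=1,\dots,m .$$

Here the $\Sigma_i^\pm$ are independent of each other and of $M$, with Laplace transform $\exp(-x^{1/\beta})$. The identity $E\exp(-(x\Sigma^{1/\beta})^\beta)=e^{-x}$ shows that $\Sigma^{-1/\beta}$ is asymptotically standard exponential as $\beta\to\infty$.

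Hence the $F_i$ converge jointly to $\log(M_i^-E_i^+/(M_i^+E_i^-))$, with standard exponential variables $E_i^\pm$ that are independent of each other and of $M$. Given $M$, these limits are independent and have continuous laws. The $i$th is positive with probability $M_i^-/(M_i^-+M_i^+)=\mu_R[-R,x_i]$. By Lemma 1, the events $\{\hat t_i\le x_i\}$ and $\{F_i>0\}$ differ only if $|F_i|\le o(1)$. Thus

$$P(\hat t_1\le x_1,\dots,\hat t_m\le x_m)\to E\prod_{i=1}^m\mu_R[-R,x_i].\qquad\square$$

**PROOF OF THEOREM 3.** Since $\mu$ has no atoms, $S_m>0$ almost surely. The convergence in (i) and (ii) follows from Theorem 2 and the continuous mapping theorem. Given $J$, the $V_i$ are independent with mean $N_1$ and variance $\Gamma_1$. So $E\bar V_m=0$ and $\operatorname{Var}\bar V_m=EN_1^2+E\Gamma_1/m=1+1/m$.

By the strong law of large numbers, $(\bar V_m,S_m^2)\to(N_1,\Gamma_1)$ almost surely. The variable $2\Gamma_1$ is chi-square with two degrees of freedom and independent of $N_1$. Hence $N_1/\sqrt{\Gamma_1}$ has Student's law, and $P(|N_1|\le x\sqrt{\Gamma_1})=x/\sqrt{2+x^2}$. The portmanteau theorem gives the last display in (iii). $\square$

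**PROOF OF PROPOSITION 4.** Choose a smooth $\varphi$ supported in $[-1,1]$ with $\int\varphi=0$ and $\int_0^1u^{-1/2}\varphi'(-u)\,du\ne0$. Let $v=n^{-1/4}$, and for a small $a>0$ set

$$\varphi_n(y)=av^{3/2}\varphi((y-\theta)/v),\qquad g_n=g+\varphi_n .$$

For large $n$, $g_n$ is a density, and $n\int\varphi_n^2/g\le Ca^2$. For small $a$, the laws of the squared observations under $g$ and $g_n$ are therefore within $1/3$ in total variation. The same holds for the observations if the conditional law of their signs is kept fixed.

We have $p_n-p=2g*\varphi_n+\varphi_n*\varphi_n$. An interval of length $2v$ has mass at most $C\sqrt v$ under $g$. Hence $\|(p_n-p)''\|\le Ca$ and $\|p_n-p\|\to0$. For small $a$, it follows that $\|(p_n-p)''\|\le\eta$ and that $p_n''$ is negative and bounded on a fixed neighborhood of $\theta$. So $p_n$ has a unique maximizer $\theta_n$ on $I$, $\theta_n\to\theta$, and (P) and (H) hold for $g_n$.

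Since $\varphi_n*\varphi_n$ vanishes near $\theta$,

$$p_n'(\theta)=2g*\varphi_n'(\theta)=av\Big(h(0+)\int_0^1u^{-1/2}\varphi'(-u)\,du+o(1)\Big).$$

As $p_n'(\theta_n)=0$, this gives $|\theta_n-\theta|\ge2c'v$ for some $c'>0$. No estimator can be closer than $c'v$ to both $\theta$ and $\theta_n$. The two probabilities in the proposition thus sum to at least $2/3$. $\square$

## REFERENCES

[1] Arguin, L.-P., Bovier, A. and Kistler, N. (2013). An ergodic theorem for the frontier of branching Brownian motion. *Electron. J. Probab.* **18**, no. 53.

[2] Arguin, L.-P. and Zindy, O. (2014). Poisson–Dirichlet statistics for the extremes of a log-correlated Gaussian field. *Ann. Appl. Probab.* **24**, 1446–1481.

[3] Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* **16**, 2774–2795.

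[4] Bertacco, F. and Hairer, M. (2025). Uniqueness of supercritical Gaussian multiplicative chaos. arXiv:2504.07552.

[5] Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* **345**, 271–304.

[6] Breuer, J., Forrester, P. J. and Smilansky, U. (2007). Random discrete Schrödinger operators from random matrix theory. *J. Phys. A* **40**, F161–F168.

[7] Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

[8] Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16**, 31–41.

[9] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

[10] Chhaibi, R. and Najnudel, J. (2019). On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ $(\gamma\le1)$. arXiv:1904.00578.

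[11] Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. *Ann. Statist.* **47**, 2950–2976.

[12] Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43**, 5830–5847.

[13] Duplantier, B., Rhodes, R., Sheffield, S. and Vargas, V. (2014a). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. *Ann. Probab.* **42**, 1769–1808.

[14] Duplantier, B., Rhodes, R., Sheffield, S. and Vargas, V. (2014b). Renormalization of critical Gaussian multiplicative chaos and KPZ relation. *Comm. Math. Phys.* **330**, 283–330.

[15] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[16] Fyodorov, Y. V., Le Doussal, P. and Rosso, A. (2010). Freezing transition in decaying Burgers turbulence and random matrix dualities. *Europhys. Lett.* **90**, 60004.

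[17] Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* **31**, 9149–9155.

[18] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[19] Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*, 91–97. Reidel, Dordrecht.

[20] Junnila, J., Saksman, E. and Webb, C. (2019). Decompositions of log-correlated fields with applications. *Ann. Appl. Probab.* **29**, 3786–3820.

[21] Madaule, T., Rhodes, R. and Vargas, V. (2016). Glassy phase and freezing of log-correlated Gaussian potentials. *Ann. Appl. Probab.* **26**, 643–690.

[22] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–1076.

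[23] Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

[24] Powell, E. (2021). Critical Gaussian multiplicative chaos: a review. *Markov Process. Related Fields* **27**, 557–606.

[25] Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statist. Decisions* **27**, 55–73.
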